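# A SHORT PROOF THAT MMA LOSSES ARE DEFINABLE AND LOCALLY LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topological descriptors can serve as training losses when they vary regularly with the data. For the *Multi-parameter Module Approximation* (MMA), this regularity is the main theorem of *Multi-parameter Topological VAEs for Conditioning Image Generation*: MMA losses are definable, are locally Lipschitz at generic filtrations, and obey a Lipschitz bound along suitable segments.

In this article, we give a simpler proof. We obtain the descriptor by evaluating a table of simplices, and the theorem as stated follows directly from this description. The original proof gives more than it states, since its bound survives changes in the order of the simplices. We recover this too, with one hypothesis fewer, from the fact that adjacent transpositions cannot form a triangle.

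## 1 INTRODUCTION

Topological Data Analysis describes a dataset through the components and cycles that appear and disappear along a filtration. With one parameter, persistent homology (PH) records them in a barcode. With several, MMA (Loiseaux et al., 2025) computes a barcode on each of finitely many lines and links the bars from line to line. The paper named above, cited here as [TVAE], trains generative models with MMA losses. Its main result, Theorem 12, establishes their regularity.

**Challenges.** The difficulty lies in the links. Bars are matched one line after another, so **a change of order on one line might regroup the bars on all later lines**. To exclude this, [TVAE] locates the line on which two simplices exchange places, analyses which transposition occurs at which step, compares two runs of the vineyard algorithm, and estimates the exchanged corners separately. Its proof of Theorem 12 draws on eleven intermediate results.

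**Contributions.** Our proof has three intermediate results and uses no result of [TVAE].

1. **One evaluation map.** A table of simplices defines a 1-Lipschitz map on the *whole* space of filtrations (Lemma 2). This alone proves Theorem 12 as stated, and the induction on simplices in [TVAE, Prop. 3] is not needed.
2. **One identity for crossings.** Vineyard bijections compose correctly on any three orders that pairwise differ by at most one adjacent transposition, because two of these orders are equal (Lemma 3). This replaces Lemmas 27 and 29, Corollary 28 and the comparison of runs in Proposition 30 of [TVAE]. We change tables exactly at the tie, where both give the same corners, so exchanged corners need no estimate.
3. **The full result.** Theorem 7 contains Theorem 12, with the radius and constant that its original proof provides. It also allows ties on the first line.

**Related work.** We know of no proof of the theorem other than that of [TVAE]. From it we keep the partition of filtrations by comparisons and the radius $\varepsilon_f$. The parity of permutations is also one step of its Lemma 29. Our point is that parity alone suffices.

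Reading barcodes from combinatorial templates is standard (Lesnick & Wright, 2015; Leygonie et al., 2022; Hickok, 2022). So is proving definability piece by piece (Carrière et al., 2021; Scoccola et al., 2024). Following a segment and summing between ties is the stability argument of Cohen-Steiner et al. (2006). In general, the transport of bars depends on the path taken (Cerri et al., 2019; Hickok, 2022; Giunti & Munch, 2026). Lemma 3 says that the loops arising here are too short for this to happen.

## 2 BACKGROUND

This section recalls the setting of [TVAE]. We fix a finite simplicial complex $\mathcal K$ and a field $\Bbbk$.

**Filtrations and lines.** Let $\mathrm{Fil}_n(\mathcal K)$ be the convex set of monotone maps $h\colon\mathcal K\to\mathbb R^n$, with the supremum norm. Let $L=(l_1,\dots,l_N)$ be a list of diagonal lines $l_k=c_k+\mathbb R\mathbf 1$. In [TVAE], $n=2$ and the lines are listed by basepoint. The simplex $\sigma$ enters along $l_k$ at time
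$$h^k(\sigma):=\max_i\,\big(h(\sigma)_i-(c_k)_i\big).$$
A *tie* of $h$ consists of a line $l_k$ and an unordered pair of distinct simplices with $h^k(\sigma)=h^k(\tau)$. The filtrations with no tie form the set $\Omega$.

**Vineyard bijections.** An *order* is a total order $\pi$ on $\mathcal K$ that lists faces before cofaces. It determines a set $P(\pi)$ of persistence pairs $(\alpha,\beta)$, with $\beta=\infty$ for a class that never dies. Every simplex occurs exactly once in $P(\pi)$.

Two orders are *close* if they are equal or differ by transposing two adjacent simplices $\sigma,\tau$. For close orders, exactly one of the following holds (Cohen-Steiner et al., 2006; see also Hickok, 2022, §2.4, and Appendix A):

- $P(\pi')=P(\pi)$;
- $P(\pi')\ne P(\pi)$, the simplices $\sigma,\tau$ have the same dimension, and exchanging them turns $P(\pi)$ into $P(\pi')$.

The *vineyard bijection* $V_{\pi,\pi'}\colon P(\pi)\to P(\pi')$ is the identity in the first case and the exchange in the second. Hence
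$$V_{\pi,\pi}=\mathrm{id},\qquad V_{\pi',\pi}\circ V_{\pi,\pi'}=\mathrm{id}.\tag{1}$$
These bijections preserve homological degree, so everything below may be read in one degree or in all degrees together.

**Multi-parameter Module Approximation.** Let $\pi_k(h)$ be the order that sorts $\mathcal K$ by $h^k$. When $\pi_k(h)$ and $\pi_{k+1}(h)$ are close, their pairs are matched by the vineyard bijection. Otherwise they are matched by composing such bijections along a sequence of transpositions. As in [TVAE], this sequence and the breaking of ties follow fixed rules that depend only on how the simplices compare on the lines of $L$.

A *vine* of $h$ is a sequence of pairs $(\alpha_k,\beta_k)\in P(\pi_k(h))$, $1\le k\le N$, each matched to the next. Its birth and death *corners* are
$$b_k=c_k+h^k(\alpha_k)\mathbf 1,\qquad d_k=c_k+h^k(\beta_k)\mathbf 1,\qquad\text{where } h^k(\infty):=+\infty.$$
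They span the interval module supported on $\bigcup_{j,k}\{y: b_j\le y<d_k\}$. The descriptor $\mathrm{MMA}_L(h)$ is the direct sum of these modules over all vines. It belongs to the class $\mathcal I$ of finite direct sums of interval modules recorded with their corners. The order of the summands is immaterial.

Bars of length zero are kept. They occur only outside $\Omega$ and are detected by comparisons, so discarding them would not affect the proofs.

**Configurations.** A *configuration* $\mathcal C$ specifies the number of summands, their numbers of corners, and which coordinates are infinite. The finite coordinates range over a Euclidean space $\mathcal S_{\mathcal C}$, and $e_{\mathcal C}\colon\mathcal S_{\mathcal C}\to\mathcal I$ sends corners to the module they span. The pseudometric $d_{\mathcal C}$ is the supremum distance minimized over permutations of summands of the same type. We only use
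$$d_{\mathcal C}(s,s')\le\|s-s'\|_\infty.\tag{2}$$

**Definability.** We fix an o-minimal structure on the real field. Semialgebraic sets and maps are definable in it. Definability is preserved by finite unions and intersections, by composition, and by preimages under definable maps (van den Dries, 1998).

## 3 A DIRECT APPROACH TO THE REGULARITY OF MMA

We first separate the combinatorics of MMA from its numerical values (Section 3.1). We then follow the combinatorics along a segment (Section 3.2) and deduce the theorem (Section 3.3). The proofs are in Appendix B.

### 3.1 Templates

**Definition 1.** A **template** of $f\in\mathrm{Fil}_n(\mathcal K)$ is a table $T$ whose rows are the vines of $f$, listed in any order. For *any* filtration $g$, let $\kappa_T(g)$ be obtained by replacing each simplex $\sigma$ in column $k$ of $T$ by the point $c_k+g^k(\sigma)\mathbf 1$. This defines a map
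$$\kappa_T\colon\mathrm{Fil}_n(\mathcal K)\to\mathcal S_{\mathcal C},$$
whose configuration $\mathcal C$ depends only on the size of $T$ and the positions of $\infty$ in it.

The **sign vector** of $h$ lists the signs, in $\{-,0,+\}$, of all the differences $h^k(\sigma)-h^k(\tau)$. Its level sets are the blocks of [TVAE].

**Lemma 2.** *Let $T$ be a template of $f$, with configuration $\mathcal C$.*

*(a) The map $\kappa_T$ is semialgebraic and 1-Lipschitz for the supremum norms.*

*(b) If $g$ has the same sign vector as $f$, then $T$ is a template of $g$ and $\mathrm{MMA}_L(g)=e_{\mathcal C}(\kappa_T(g))$.*

*(c) If $f\in\Omega$, then $g$ has the same sign vector as $f$ whenever*
$$\|g-f\|_\infty<\varepsilon_f:=\tfrac12\min_{k,\ \sigma\neq\tau}|f^k(\sigma)-f^k(\tau)|.$$

### 3.2 Lipschitz continuity along segments

The following identity is what confines a change of order to one column of the template.

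**Lemma 3.** *Among three pairwise close orders $\pi,\pi',\pi''$, two are equal. Consequently,*
$$V_{\pi',\pi''}\circ V_{\pi,\pi'}=V_{\pi,\pi''}.$$

**Assumption 4.** The segment $[f,g]$ has its endpoints in $\Omega$, and:

(a) only finitely many of its points have a tie, and each of them has exactly one;

(b) the orders $\pi_k(h)$ and $\pi_{k+1}(h)$ are close for all $h\in[f,g]\cap\Omega$ and all $k<N$.

Part (b) is Assumption 9 of [TVAE]. Part (a) is its Assumption 8 without the clause that forbids ties on $l_1$.

**Proposition 5.** *Let $[f,g]$ satisfy Assumption 4 and let $T$ be a template of $f$. Then $g$ has a template $T'$ with the same configuration such that*
$$\|\kappa_T(f)-\kappa_{T'}(g)\|_\infty\le\|f-g\|_\infty.$$

The next consequence concerns the interleaving distance $d_I$ and is not needed for the main theorem. Together with Lemma 2(c), it recovers Theorems 10 and 11 of [TVAE].

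**Corollary 6.** *If $f$ and $g$ have the same sign vector, or if $[f,g]$ satisfies Assumption 4, then $d_I(\mathrm{MMA}_L(f),\mathrm{MMA}_L(g))\le\|f-g\|_\infty$.*

### 3.3 From templates to the loss

Given maps $\Phi\colon\mathbb R^d\to\mathrm{Fil}_n(\mathcal K)$, $\mathrm{vec}\colon\mathcal I\to\mathbb R^D$ and $E\colon\mathbb R^D\to\mathbb R$, set
$$\mathcal L:=E\circ\mathrm{vec}\circ\mathrm{MMA}_L\circ\Phi,\qquad G_{\mathcal C}:=E\circ\mathrm{vec}\circ e_{\mathcal C}.$$

**Theorem 7.** *Suppose that:*

1. *$\Phi$ and $E$ are definable and locally Lipschitz;*
2. *$\mathrm{vec}\circ e_{\mathcal C}$ is definable for each $\mathcal C$;*
3. *$G_{\mathcal C}$ is locally Lipschitz on $(\mathcal S_{\mathcal C},d_{\mathcal C})$ for each $\mathcal C$.*

*Then $\mathcal L$ is definable. Moreover, whenever $\Phi(x)\in\Omega$:*

*(i) $\mathcal L$ is Lipschitz on a neighbourhood of $x$;*

*(ii) there are $r>0$ and $\Lambda\ge0$ such that*
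$$|\mathcal L(x)-\mathcal L(x')|\le\Lambda\,\|\Phi(x)-\Phi(x')\|_\infty$$
*whenever $\|\Phi(x)-\Phi(x')\|_\infty<r$ and $[\Phi(x),\Phi(x')]$ satisfies Assumption 4;*

*(iii) if $T$ is a template of $\Phi(x)$ with configuration $\mathcal C$, then (ii) holds for any $r,\Lambda$ such that $G_{\mathcal C}$ is $\Lambda$-Lipschitz on the open $d_{\mathcal C}$-ball of radius $r$ about $\kappa_T(\Phi(x))$.*

Definability and items (i) and (ii) give Theorem 12 of [TVAE], and they follow from Lemma 2 alone. The reason is that (ii) lets $r$ depend on $x$, so $r$ can be taken small enough that no tie is met.

Item (iii) is the stronger conclusion reached in the original proof. Its radius does not shrink as $\Phi(x)$ approaches a tie, and it can be infinite when $G_{\mathcal C}$ is globally Lipschitz. This is the only item that uses Section 3.2.

## 4 CONCLUSIONS

The regularity of MMA losses comes from two facts. Evaluating a fixed template is 1-Lipschitz, and under Assumption 4 a crossing changes the template by at most an exchange of the two tied simplices in one column.

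As in [TVAE], the Lipschitz conclusions concern filtrations without ties. A filtration extended from the vertices by coordinatewise maxima has ties as soon as $\mathcal K$ has an edge, so only the definability conclusion applies to it. We do not treat Lipschitz continuity of the loss in that case.

## REFERENCES

[TVAE] Anonymous. Multi-parameter topological VAEs for conditioning image generation. Submitted to ICLR 2027.

M. Carrière, F. Chazal, M. Glisse, Y. Ike, H. Kannan, and Y. Umeda. Optimizing persistent homology based functions. *ICML*, pp. 1294–1303, 2021.

A. Cerri, M. Ethier, and P. Frosini. On the geometrical properties of the coherent matching distance in 2D persistent homology. *Journal of Applied and Computational Topology*, 3, 2019. arXiv:1801.06636.

D. Cohen-Steiner, H. Edelsbrunner, and D. Morozov. Vines and vineyards by updating persistence in linear time. *SoCG*, pp. 119–126, 2006.

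B. Giunti and E. Munch. Canopies: a generalization of vines and vineyards for parameterized persistence. arXiv:2606.23859, 2026.

A. Hickok. Persistence diagram bundles: a multidimensional generalization of vineyards. arXiv:2210.05124, 2022.

M. Lesnick and M. Wright. Interactive visualization of 2-D persistence modules. arXiv:1512.00180, 2015.

J. Leygonie, S. Oudot, and U. Tillmann. A framework for differential calculus on persistence barcodes. *Foundations of Computational Mathematics*, 22, 2022. arXiv:1910.00960.

D. Loiseaux, M. Carrière, and A. J. Blumberg. Multi-parameter module approximation: an efficient and interpretable invariant for multi-parameter persistence modules with guarantees. *Journal of Applied and Computational Topology*, 9(4), 2025.

E. Miller. Homological algebra of modules over posets. arXiv:2008.00063, 2020.

L. Scoccola, S. Setlur, D. Loiseaux, M. Carrière, and S. Oudot. Differentiability and optimization of multiparameter persistent homology. *ICML*, pp. 43986–44011, 2024.

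L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## A ADDITIONAL BACKGROUND ON VINEYARDS

The dichotomy that defines $V_{\pi,\pi'}$ is classical, and [TVAE] cites it too. For completeness, we recall a standard argument that works over any field.

Let $\pi,\pi'$ differ by transposing adjacent simplices $\sigma,\tau$. Choose $u\colon\mathcal K\to\mathbb R$ nondecreasing along $\pi$, with $u(\sigma)=u(\tau)$ as its only repeated value. It is also nondecreasing along $\pi'$, so both pairings give the barcode of $u$ through $(\alpha,\beta)\mapsto[u(\alpha),u(\beta))$.

No pair gives an empty bar. Indeed, neither of $\sigma,\tau$ is a face of the other, so both boundaries lie in the subcomplex preceding them, and neither simplex can kill a class born at the other.

The two pairings therefore agree once $\sigma$ and $\tau$ are identified. Each simplex occurs once in each pairing, so they are equal or differ by the exchange. If they are unequal, some simplex is killed by (or kills) $\sigma$ in one and $\tau$ in the other, so $\dim\sigma=\dim\tau$.

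## B PROOFS

### B.1 Proofs of Section 3.1

*Proof of Lemma 2.* (a) Each map $g\mapsto g^k(\sigma)$ is a maximum of translated coordinates of $g$, so it is semialgebraic and 1-Lipschitz. Each coordinate of $\kappa_T$ is such a map plus a constant.

(b) The orders and matchings are defined from comparisons alone, so $f$ and $g$ have the same vines. By definition, $\kappa_T(g)$ lists their corners for $g$.

(c) Each difference $f^k(\sigma)-f^k(\tau)$ with $\sigma\ne\tau$ has absolute value at least $2\varepsilon_f$. It changes by less than $2\varepsilon_f$ when $f$ is replaced by $g$. ∎

### B.2 Proofs of Section 3.2

*Proof of Lemma 3.* View the orders as permutations of a fixed list of the simplices. Two of the three have the same parity. Distinct close orders have opposite parities, so these two are equal. If $\pi=\pi'$ or $\pi'=\pi''$, the formula follows from the first identity in (1). If $\pi=\pi''$, it follows from the second. ∎

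*Proof of Proposition 5.* Let $h_1,\dots,h_M$ be the points of $[f,g]$ that have a tie, in order, and put $h_0=f$ and $h_{M+1}=g$. Then $[f,g]\cap\Omega$ consists of intervals $J_0,\dots,J_M$, where $J_j$ has endpoints $h_j,h_{j+1}$. By continuity, the sign vector is constant on each $J_j$, so the points of $J_j$ share their orders and templates.

Starting from $T_0=T$, we construct templates $T_j$ for $J_j$, all with the same configuration, such that
$$\kappa_{T_{j-1}}(h_j)=\kappa_{T_j}(h_j)\qquad(1\le j\le M).\tag{3}$$

Suppose that the tie of $h_j$ is between $\sigma$ and $\tau$ on $l_k$. Write $\pi_i$ and $\pi_i'$ for the orders on $l_i$ over $J_{j-1}$ and $J_j$. Every other comparison is strict at $h_j$, so it has the same outcome on both sides. Thus $\pi_i'=\pi_i$ for $i\ne k$. On $l_k$, any third simplex compares in the same way with $\sigma$ and with $\tau$. These two are therefore adjacent, and $\pi_k,\pi_k'$ differ at most by their transposition.

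Put $W:=V_{\pi_k,\pi_k'}$. For $i=k\pm1$, Assumption 4(b) shows that $\pi_i,\pi_k,\pi_k'$ are pairwise close. Lemma 3 gives
$$W\circ V_{\pi_{k-1},\pi_k}=V_{\pi_{k-1},\pi_k'},\qquad V_{\pi_k',\pi_{k+1}}\circ W=V_{\pi_k,\pi_{k+1}},$$
where the first identity is omitted if $k=1$ and the second if $k=N$.

These identities say that applying $W$ to the $k$-th pair of a vine over $J_{j-1}$ produces a vine over $J_j$. Since $W$ is a bijection, applying it to column $k$ of $T_{j-1}$ produces a template $T_j$ for $J_j$. This operation at most exchanges $\sigma$ and $\tau$ in that column. It preserves the configuration, and (3) holds because $h_j^k(\sigma)=h_j^k(\tau)$.

Take $T'=T_M$. By (3) and Lemma 2(a),
$$\|\kappa_T(f)-\kappa_{T'}(g)\|_\infty\le\sum_{j=0}^M\|\kappa_{T_j}(h_j)-\kappa_{T_j}(h_{j+1})\|_\infty\le\sum_{j=0}^M\|h_j-h_{j+1}\|_\infty=\|f-g\|_\infty.\qquad∎$$

*Proof of Corollary 6.* Put $\gamma=\|f-g\|_\infty$. By Lemma 2 or Proposition 5, the summands can be paired so that corresponding corners are within $\gamma$. It suffices to $\gamma$-interleave each pair. We use the standard description of interval modules by upsets (see, e.g., Miller, 2020).

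For an upset $U\subseteq\mathbb R^n$, let $\Bbbk[U]$ be the submodule of the constant module supported on $U$. A summand is the quotient $\Bbbk[U]/\Bbbk[U\cap Z]$, where
$$U=\{y: b_k\le y\text{ for some }k\},\qquad Z=\{y: y<d_k\text{ for no }k\}.$$
Let $U',Z'$ be the upsets of its partner. The bound on the corners gives $U+\gamma\mathbf 1\subseteq U'$ and $Z+\gamma\mathbf 1\subseteq Z'$, and symmetrically. Hence $\mathrm{id}_\Bbbk$ induces a morphism from each quotient to the $\gamma$-shift of the other. Both composites are induced by $\mathrm{id}_\Bbbk$, so they are the $2\gamma$-transition maps. ∎

### B.3 Proofs of Section 3.3

*Proof of Theorem 7.* Partition $\mathbb R^d$ according to the sign vector of $\Phi(x)$. There are finitely many parts, and each is cut out by finitely many sign conditions on definable functions. By Lemma 2(b), on each part there is a single template $T$ with
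$$\mathcal L=G_{\mathcal C}\circ\kappa_T\circ\Phi.\tag{4}$$
The three factors are definable by hypotheses 1 and 2 and Lemma 2(a). Hence $\mathcal L$ is definable.

Now let $f=\Phi(x)\in\Omega$, and let $T$ be a template of $f$ with configuration $\mathcal C$. Take any $r>0$ and $\Lambda\ge 0$ such that $G_{\mathcal C}$ is $\Lambda$-Lipschitz on the open $d_{\mathcal C}$-ball $B$ of radius $r$ about $\kappa_T(f)$. They exist by hypothesis 3.

*Items (i) and (ii).* Put $r_0=\min\{r,\varepsilon_f\}>0$ and $X=\{y:\|\Phi(y)-f\|_\infty<r_0\}$, which is a neighbourhood of $x$. By Lemma 2 and (2), formula (4) holds on $X$ and $\kappa_T(\Phi(X))\subseteq B$. Therefore
$$|\mathcal L(y)-\mathcal L(y')|\le\Lambda\,\|\Phi(y)-\Phi(y')\|_\infty\qquad(y,y'\in X).$$
This gives (i), since $\Phi$ is locally Lipschitz. It also gives (ii), with radius $r_0$.

*Item (iii).* Let $g=\Phi(x')$, where $\|f-g\|_\infty<r$ and $[f,g]$ satisfies Assumption 4. Take $T'$ from Proposition 5. By (2), $d_{\mathcal C}(\kappa_T(f),\kappa_{T'}(g))\le\|f-g\|_\infty<r$. Thus $\kappa_{T'}(g)\in B$, and
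$$|\mathcal L(x)-\mathcal L(x')|=\big|G_{\mathcal C}(\kappa_T(f))-G_{\mathcal C}(\kappa_{T'}(g))\big|\le\Lambda\,\|f-g\|_\infty.\qquad∎$$

## C INDEPENDENCE FROM THE IMPLEMENTATION

This appendix is not used above. The proof in [TVAE] tracks the basis stored by the vineyard algorithm, and we check that nothing is lost by ignoring it.

By Appendix A, a matching that preserves the bars at a tie is forced, except when the transposed simplices both create classes that never die. In that case the rule of Section 2 makes no exchange. Suppose that a deterministic implementation decided this case from its current basis instead. Proposition 5, and hence Theorem 7, would still hold under the hypotheses of [TVAE], where $n=2$ and the segment has no tie on $l_1$.

To see this, consider a crossing with $\pi_k\ne\pi_k'$, so that $k\ge2$. Lemma 3 places $\pi_{k-1}$, and $\pi_{k+1}$ if it exists, in $\{\pi_k,\pi_k'\}$. If $\pi_{k-1}=\pi_{k+1}$, one of the two runs would reverse $\sigma,\tau$ twice. This is impossible because
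$$c\mapsto\max(a_1-c,a_2)-\max(a_1'-c,a_2')$$
is monotone: it is continuous, affine between its two breakpoints, and constant on either side of them.

Both runs therefore start from the same order and perform the same updates in the same sequence. The only difference is that one transposes $\sigma,\tau$ before reading column $k$, while the other does so afterwards, or stops if $k=N$. Their templates again differ at most by exchanging $\sigma,\tau$ in column $k$, which gives (3).
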